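\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\range}{range}

\title{Lower Bounds for Deterministic Methods with Arbitrary Weighted Least Squares Steps: Preconditioned ADMM, Linear Inequalities and $\ell_p$ Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioned ADMM, reweighted least squares and interior point methods all solve linear systems with matrices $K^TMK$, where $K\in\R^{m\times d}$ is the data and $M$ is chosen by the method. We prove worst-case lower bounds for all deterministic methods that access $K$ only through $N$ such solves or matrix-vector products. The positive definite weights $M$ may be dense and adaptive, the rest of the problem is known, and all other computation is free. Let $d\le m/2$, and let $N$ be at most a small multiple of $d$. We show that the two-term rate of accelerated linearized ADMM cannot be improved by more than a constant factor while $N$ is at most a small multiple of $\sqrt m$. We also show that a system of $m$ linear inequalities with inverse polynomial margin requires $\Omega(\sqrt m)$ queries, so that interior point methods are optimal in this model up to one logarithm. Finally, $\ell_p$ regression within a factor $4/3$ requires $\Omega(m^{|p-2|/(2p+|p-2|)})$ queries, which matches the known exponent for every $p\in[1,\infty]$.
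\end{abstract}

\section{Introduction}

Let $K\in\R^{m\times d}$, let $G:\R^d\to\R$ be convex with an $L_G$-Lipschitz gradient, and let $F:\R^m\to\R$ be convex and Lipschitz. This paper concerns the unconstrained composite optimization (UCO) problem
\begin{equation}\label{eqUCO}
f^*:=\min_{x\in\R^d}\ f(x):=G(x)+F(Kx).
\end{equation}
Suppose that a compact convex set $X$ contains a minimizer. Ouyang, Chen, Lan and Pasiliao \cite{OCLP} proved that $N$ iterations of their accelerated linearized alternating direction method of multipliers (AL-ADMM) on $X$ give the error
\begin{equation}\label{eqRate}
\cO\left(\frac{L_GD_X^2}{N^2}+\frac{D_{X,K}D_Y}{N}\right),
\end{equation}
where $D_X$, $D_{X,K}$ and $D_Y$ are the diameters of $X$, $KX$ and $\operatorname{dom}F^*$. Every iteration solves a least squares problem involving $K$. Their cheaper variant ALP-ADMM uses only products with $K$ and $K^T$, and has $\|K\|D_X$ in place of $D_{X,K}$.

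Thus least squares steps with a scalar penalty improve the constant in \eqref{eqRate}, and leave its order unchanged. We ask whether the order improves when the penalty is a matrix, chosen anew at every iteration. It certainly does for large $N$: interior point methods for linear programming use diagonal weights and halve their error every $\cO(\sqrt m)$ iterations. We show that before this time no deterministic choice of weights improves the worst-case rate.

\subsection{Notations and terminologies}

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, $e_k$ for a coordinate vector, $\one$ for the all-ones vector, and $\one_I$ for the indicator vector of $I\subseteq[m]:=\{1,\dots,m\}$. Inequalities between vectors and the positive part $(\cdot)_+$ are entrywise. Let $\mathcal K_{m,d}$ be the set of $m\times d$ matrices with orthonormal columns. All of our hard instances belong to this set, so their difficulty does not come from the condition number of $K$.

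\begin{dfn}\label{defMethod}
A \emph{query} to $K\in\mathcal K_{m,d}$ is one of the operations
\begin{equation}\label{eqQueries}
x\mapsto Kx,\qquad v\mapsto K^Tv,\qquad (M,r)\mapsto (K^TMK)^{-1}r,
\end{equation}
where $x,r\in\R^d$, $v\in\R^m$, and $M$ is any symmetric positive definite $m\times m$ matrix. An \emph{$N$-query method} makes at most $N$ queries and returns $\hat x\in\R^d$. Each query, and the output, is an arbitrary deterministic function of the earlier answers.
\end{dfn}

The method may depend on everything in the problem except $K$. Answers are exact, and memory and computation are unlimited. In particular, the method may evaluate the proximal mapping of $F$ in any metric for free. Each right-hand side $r$ counts as one query.

\subsection{ADMM with variable metrics and related methods}

With penalty matrices $M_t\succ0$, one step of linearized ADMM for \eqref{eqUCO} reads
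\begin{align*}
x_{t+1}&=\argmin_x\ \ip{\nabla G(\tilde x_t)}{x}+\ip{y_t}{Kx}+\tfrac12\|M_t^{1/2}(w_t-Kx)\|^2+\tfrac{\eta_t}{2}\|x-x_t\|^2,\\
w_{t+1}&=\argmin_w\ F(w)-\ip{y_t}{w}+\tfrac12\|M_t^{1/2}(w-Kx_{t+1})\|^2,\\
y_{t+1}&=y_t-M_t(w_{t+1}-Kx_{t+1}),
\end{align*}
where $\eta_t\ge0$ and $\tilde x_t$ is a combination of earlier iterates. For $K\in\mathcal K_{m,d}$, the first line is a linear system with matrix $K^T(M_t+\eta_tI)K$. Apart from the gradient of $G$, the step therefore costs $\cO(1)$ queries. This remains true with momentum, restarts, and any deterministic rule that computes $M_t$ from the past. For work on the choice of metrics, see \cite{HLHY,PC,GB,ZGU}.

Two other families of methods fit Definition~\ref{defMethod}. Path-following methods solve linear programs with $m$ inequalities using $\cO(\sqrt m\log(1/\varepsilon))$ weighted least squares steps \cite{Ren}. Reweighting methods solve $\ell_1$ and $\ell_\infty$ regression to constant relative accuracy using about $m^{1/3}$ such steps \cite{CKMST,CMMP,EV}. For fixed $1<p<\infty$, Adil, Kyng, Peng and Sachdeva \cite{AKPS} need $m^{\theta_p}$ steps up to logarithmic factors, where
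\begin{equation}\label{eqTheta}
\theta_p:=\frac{|p-2|}{2p+|p-2|}\quad(1\le p<\infty),\qquad \theta_\infty:=\frac13 .
\end{equation}

\subsection{Existing lower bounds}

The closest lower bounds that we know are of three kinds.
\begin{enumerate}
\item[1)] \emph{Matrix-vector products.} Building on \cite{NY,Nem}, Ouyang and Xu \cite{OX} proved that the rate of ALP-ADMM is optimal among deterministic methods that use gradients of $G$ and products with $K$ and $K^T$. See \cite{KS,DEM} for matrix games and linear systems. These models do not allow the third operation in \eqref{eqQueries}.

\item[2)] \emph{Hidden objective functions.} Woodworth and Srebro \cite{WS} proved an $\Omega(1/N)$ bound for sums of functions given by proximal oracles, and Li and Lin \cite{LL} gave such a bound for methods of ADMM type. Carmon et al.\ \cite{CJJ} treated a ball optimization oracle. These arguments use specially constructed nonlinear functions to which the method has limited access. They do not apply when $F$ is known.

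\item[3)] \emph{Particular algorithms.} Todd and Ye \cite{TY} proved an $\Omega(m^{1/3})$ bound for a class of long-step interior point methods. The constructions in \cite{DNT,ABGJ} force many iterations on methods that stay near the central path. An example in \cite{CKMST} shows that the exponent $1/3$ is tight for the algorithm of that paper. Each of these results restricts the choice of iterates or weights.
\end{enumerate}

\subsection{Contribution of the paper}

We construct a resisting oracle that answers all three queries in \eqref{eqQueries}. It gives three results, each for deterministic methods, $d\le m/2$, and $N$ at most a small multiple of $d$.

Firstly, both terms of \eqref{eqRate} are optimal up to a constant factor as long as $N$ is at most a small multiple of $\sqrt m$ (Theorem~\ref{thmRate}). The hard objective is explicit: it is built from the distance to a shifted orthant. On this class, no sequence of preconditioners improves on the order attained by ALP-ADMM, which solves no linear system.

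Secondly, finding $x$ with $Kx>0$ requires $\Omega(\sqrt m)$ queries, even if $\one\le Kx^*\le\sqrt m\,\one$ for some $x^*$ (Theorem~\ref{thmLP}). To our knowledge, this is the first proof that the $\sqrt m$ iteration count of interior point methods is necessary without any assumption on the path or on the weights.

Thirdly, $\ell_p$ regression within a factor $4/3$ requires $\Omega(m^{\theta_p})$ queries, for every $p\in[1,\infty]$ (Theorem~\ref{thmLp}).

The proofs of the lower bounds are self-contained. We make no attempt to optimize constants.

\section{A resisting oracle framework}

The oracle builds $K$ gradually. A \emph{state} consists of a subspace $U\subseteq\R^d$, two mutually orthogonal subspaces $P,Q\subseteq\R^m$, and a linear isometry $K_0$ from $U$ onto $P$. A \emph{completion} of the state is a matrix $K\in\mathcal K_{m,d}$ that agrees with $K_0$ on $U$ and whose range is orthogonal to $Q$.

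A \emph{pair of witnesses} is a pair $(w,y)\in Q^\perp\times P^\perp$. The vector $w$ can still be placed in the range of $K$, while $y$ is orthogonal to the part of that range revealed so far. We will keep both witnesses positive. Then the range of $K$ may contain a positive vector although the method has not found one.

\begin{dfn}
Fix a state, a matrix $M\succ0$ and $v\in\R^m$. A \emph{splitting} of $(M,v)$ is a pair $(v',v'')$ such that
\[
v=v'+M^{-1}v''\qquad\text{and}\qquad (P+\R v')\perp(Q+\R v'').
\]
A pair of witnesses $(w,y)$ \emph{survives} $(M,v)$ if some splitting satisfies $\ip{w}{v''}=\ip{y}{v'}=0$.
\end{dfn}

The oracle is described in Algorithm~\ref{algOracle}. Its only nontrivial step is the choice of a surviving pair.

\begin{algorithm}[h]
\caption{The resisting oracle}\label{algOracle}
Start with $U=\{0\}$, $P=Q=\{0\}$ and $w=y=2\cdot\one$.

\smallskip
\textsc{Extend}$(x)$. If $x\notin U$, replace $U$ by $U+\R x$. Map a unit vector of this space orthogonal to the old $U$ to a unit vector orthogonal to $P$, $Q$ and $y$. Enlarge $K_0$ and $P$ accordingly.

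\smallskip
\textsc{Project}$(M,v)$. Replace $(w,y)$ by the surviving pair given by Lemma~\ref{lemStep}, with its splitting $(v',v'')$. Replace $P$ by $P+\R v'$ and $Q$ by $Q+\R v''$. If $P$ has grown, add one direction to $U$ and extend $K_0$ to an isometry onto $P$. Return $K_0^{-1}v'$.

\smallskip
To answer $Kx$, call \textsc{Extend}$(x)$ and return $K_0x$.

To answer $K^Tv$, return \textsc{Project}$(I,v)$.

To answer $(K^TMK)^{-1}r$, call \textsc{Extend}$(r)$ and return \textsc{Project}$(M,M^{-1}K_0r)$.
\end{algorithm}

\subsection{Surviving pairs}

In this subsection we fix $(M,v)$ and a state with $\dim P+\dim Q\le m-3$. For vectors $a,b$, put
\[
\Delta(a,b):=\|a\|\|b\|+\ip ab .
\]

\begin{lem}\label{lemSurvive}
Either every pair of witnesses survives, or there are linear maps $a:Q^\perp\to\R^m$ and $b:P^\perp\to\R^m$ with the following properties.
\begin{enumerate}
\item[a)] The bilinear form $\ip wy-\ip{a(w)}{b(y)}$ has rank at most one.
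\item[b)] A pair of witnesses $(w,y)$ survives whenever $0\le2\ip wy\le\Delta(a(w),b(y))$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply $M^{1/2}$ to $P,w,v,v'$ and $M^{-1/2}$ to $Q,y,v''$. This preserves all inner products between the two groups, so we may assume $M=I$.

Let $Z=(P+Q)^\perp$ and write $v=v_P+v_Q+v_Z$. If $v_Z=0$, every pair survives with the splitting $(v_P,v_Q)$. Otherwise put $\nu=v_Z/\|v_Z\|$ and $Z'=Z\cap\nu^\perp$, so that $\dim Z'\ge2$. Let $a=a(w)$ and $b=b(y)$ be the orthogonal projections of $w$ and $y$ onto $Z'$. Since $w\in P+Z$ and $y\in Q+Z$,
\begin{equation}\label{eqPair}
\ip wy=\ip w\nu\ip y\nu+\ip ab ,
\end{equation}
which proves a).

On a plane in $Z'$ containing $a$ and $b$, the quadratic form $\nu'\mapsto\ip a{\nu'}\ip b{\nu'}$ has eigenvalues $(\ip ab\pm\|a\|\|b\|)/2$. Under the condition in b), the number $\ip ab-\ip wy$ lies between them. Hence the form takes this value at some unit vector $\nu'\in Z'$, and \eqref{eqPair} gives
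\[
\ip w\nu\ip y\nu+\ip w{\nu'}\ip y{\nu'}=0 .
\]
In other words, the projections of $w$ and $y$ onto the plane spanned by $\nu$ and $\nu'$ are orthogonal. Choose perpendicular lines $\ell',\ell''$ through the origin in this plane, with the projection of $w$ in $\ell'$ and that of $y$ in $\ell''$. Write $v_Z=v_Z'+v_Z''$ with $v_Z'\in\ell'$ and $v_Z''\in\ell''$. Then $v'=v_P+v_Z'$ and $v''=v_Q+v_Z''$ form a splitting with $\ip w{v''}=\ip y{v'}=0$.
\end{proof}

The next lemma describes the only way in which a query can eliminate many pairs at once. The pairing between two of the candidate sets must factor through a Euclidean space with small norm, up to rank two. The bound does not depend on $M$, and this is why arbitrary weights can be handled.

\begin{lem}\label{lemThree}
Let $W_1,W_2,W_3\subset Q^\perp$ and $Y_1,Y_2,Y_3\subset P^\perp$ be finite and nonempty. Call $(w,y)\in W_i\times Y_j$ a \emph{cross pair} if $i\ne j$. Suppose that every cross pair satisfies $0\le\ip wy\le s$ and that no cross pair survives. Then there are an index $k$ and linear maps $\Phi:Q^\perp\to\R^m$, $\Psi:P^\perp\to\R^m$ such that $\ip wy-\ip{\Phi w}{\Psi y}$ has rank at most two and
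\[
\max_{w\in W_k}\|\Phi w\|\cdot\max_{y\in Y_k}\|\Psi y\|\le8s .
\]
\end{lem}

\begin{proof}
Take the maps $a,b$ from Lemma~\ref{lemSurvive}. Every cross pair satisfies
\begin{equation}\label{eqFail}
\Delta(a(w),b(y))\le2s .
\end{equation}
Let $a_0\in a(W_i)$ be a longest vector in $a(W_1\cup W_2\cup W_3)$. Let $b_0\in b(Y_j)$ be a longest vector in the two sets $b(Y_l)$ with $l\ne i$, so that $j\neq i$. Let $k$ be the third index, and put $A=\|a_0\|$ and $B=\|b_0\|$. If $AB=0$, take $\Phi=a$ and $\Psi=b$.

Otherwise put $\omega=a_0/A$ and $\omega'=-b_0/B$, and let $\Pi$ be the orthogonal projection onto $\omega^\perp$. Take $\Phi=\Pi a$ and $\Psi=\Pi b$. Removing the direction $\omega$ changes the bilinear form by rank at most one, which gives the rank condition.

For $b_1\in b(Y_k)$, inequality \eqref{eqFail} gives
\[
\|\Pi b_1\|^2\le\big\|b_1+\|b_1\|\omega\big\|^2=\frac{2\|b_1\|}{A}\Delta(a_0,b_1)\le\frac{4sB}{A}.
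\]
Similarly, for $a_1\in a(W_k)\cup\{a_0\}$,
\[
\big\|a_1-\|a_1\|\omega'\big\|^2=\frac{2\|a_1\|}{B}\Delta(a_1,b_0)\le\frac{4sA}{B}.
\]
The case $a_1=a_0$ says that $A\|\omega-\omega'\|\le2\sqrt{sA/B}$. Therefore, for $a_1\in a(W_k)$,
\[
\|\Pi a_1\|\le\big\|a_1-\|a_1\|\omega\big\|\le\big\|a_1-\|a_1\|\omega'\big\|+A\|\omega-\omega'\|\le4\sqrt{sA/B}.
\]
The product of the bounds on $\|\Pi a_1\|$ and $\|\Pi b_1\|$ is $8s$.
\end{proof}

\subsection{Main estimations}

New witnesses will be obtained by adding large positive entries, which we call spikes. A spike violates the orthogonality constraints, so it needs a correction, and the correction must preserve positivity. We first show that small corrections exist at most coordinates. The counting argument combines the standard trace bound on rank with subsampling, in the spirit of the sensitivity bounds for robust regression in \cite{CWW,MMWY}.

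\begin{lem}\label{lemCorrect}
Let $V\subseteq\R^m$ be a subspace, $S\subseteq[m]$ and $R\ge1$. For all but at most $16R\dim V$ indices $k\in S$, there is a vector $\delta^k$ supported on $S$ with
\begin{equation}\label{eqCorrect}
Re_k+\delta^k\in V^\perp,\qquad \|\delta^k\|_\infty\le\tfrac12,\qquad\|\delta^k\|^2\le R .
\end{equation}
\end{lem}

\begin{proof}
Let $C$ be the set of vectors supported on $S$ that satisfy the two norm bounds. It is compact, convex and symmetric. Let $T$ be the set of $k\in S$ for which $Re_k+C$ misses $V^\perp$. For $k\in T$, strict separation gives $q^k\in V$ with $Rq^k_k>\max_{\delta\in C}\ip{q^k}{\delta}\ge0$. Normalize it so that $q^k_k=1$.

We claim that
\[
\sigma_k:=\sum_{i\in S}\min\{(q^k_i)^2,1\}<2R .
\]
Otherwise, truncate the entries of $q^k$ to $[-1,1]$, set those outside $S$ to zero, and multiply by $R/\sigma_k$. The resulting $\delta$ has $\|\delta\|_\infty\le1/2$, $\|\delta\|^2=R^2/\sigma_k\le R$ and $\ip{q^k}{\delta}\ge R$, which is a contradiction.

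Form $T'$ by keeping each element of $T$ independently with probability $1/(4R)$, and let
\[
T'':=\Big\{k\in T':\sum_{i\in T'\setminus\{k\}}\min\{(q^k_i)^2,1\}<1\Big\}.
\]
The sum is independent of the event $k\in T'$ and has mean at most $1/2$. By Markov's inequality, $\mathbb E|T''|\ge|T|/(8R)$. Fix an outcome with $|T''|\ge|T|/(8R)$.

The matrix $H=(q^k_i)_{k,i\in T''}$ has unit diagonal and rank at most $\dim V$. In each row, the squares of the off-diagonal entries sum to less than one. Hence
\[
|T''|^2=(\operatorname{tr}H)^2\le\operatorname{rank}(H)\,\|H\|_F^2\le2|T''|\dim V .
\]
It follows that $|T|\le16R\dim V$.
\end{proof}

Corrections from different steps could accumulate. The next lemma controls them by recentering before each step.

\begin{lem}\label{lemCenter}
Let $V\subseteq\R^m$ be a subspace, $z_0\in\R^m$ and $R\ge1$. Suppose that $u$ minimizes $\|u\|$ over $\{u\in[-1,1]^m:z_0+u\in V^\perp\}$. Then, for all but at most $16R\dim V+4\|u\|^2$ indices $k\in[m]$, there is $\delta^k$ satisfying \eqref{eqCorrect} and
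\begin{equation}\label{eqCenter}
u+\delta^k\in[-1,1]^m,\qquad\|u+\delta^k\|^2\le\|u\|^2+2R .
\end{equation}
\end{lem}

\begin{proof}
Apply Lemma~\ref{lemCorrect} to $S=\{i:|u_i|\le1/2\}$, whose complement has at most $4\|u\|^2$ elements. The first part of \eqref{eqCenter} is immediate. The constraints defining $u$ are linear, so the optimality conditions give $q\in V$ with $q_i=u_i$ whenever $|u_i|<1$. Since $k\in S$ and $\delta^k$ is supported on $S$,
\[
\ip u{\delta^k}=\ip q{\delta^k}=-Rq_k=-Ru_k\le R/2 .
\]
Together with $\|\delta^k\|^2\le R$, this proves the second part.
\end{proof}

We now specify the witnesses. Fix integers $N\ge1$ and $n\ge4$, and positive numbers $R,h,\bar h$, such that
\begin{equation}\label{eqParam}
\max\{4n,\ h,\ n\bar h\}\le R\le\frac{m}{100N}\qquad\text{and}\qquad h\bar h\sqrt n\ge1300\,m .
\end{equation}
For $0\le t\le N$, we say that $(z,\bar z)$ is a \emph{pair of level $t$} if
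\begin{equation}\label{eqLevel}
\begin{gathered}
z=2\cdot\one+h\one_J+u,\qquad\bar z=2\cdot\one+\bar h\one_{\bar J}+\bar u,\\
J\cap\bar J=\emptyset,\quad|J|\le t,\quad|\bar J|\le nt,\quad u,\bar u\in[-1,1]^m,\quad\|u\|^2,\|\bar u\|^2\le2Rt .
\end{gathered}
\end{equation}
Such a pair also has every higher level up to $N$. It satisfies $z,\bar z\ge\one$, and, because $J$ and $\bar J$ are disjoint,
\begin{equation}\label{eqSmall}
0\le\ip z{\bar z}\le9m+3hN+3\bar hnN\le10m .
\end{equation}
We fix in advance one of the two \emph{orientations} $(w,y)=(z,\bar z)$ and $(w,y)=(\bar z,z)$.

\begin{lem}\label{lemStep}
Assume \eqref{eqParam}. Suppose that a state with $\dim P+\dim Q\le3N$ has a pair of witnesses of level $t<N$. Then for every $(M,v)$ it has a pair of witnesses of level $t+1$, in the same orientation, that survives $(M,v)$.
\end{lem}

\begin{proof}
Name the subspaces $P,Q$ as $V,\bar V$ in such a way that the witness conditions read $z\in V^\perp$ and $\bar z\in\bar V^\perp$. Keeping $J$ and $\bar J$ fixed, replace $u$ and $\bar u$ by the minimizers in Lemma~\ref{lemCenter}. This preserves \eqref{eqLevel}.

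Discard $J\cup\bar J$ and the exceptional indices of both applications of that lemma. The number of discarded indices is at most
\[
(n+1)N+48RN+16RN\le65RN .
\]
Since $m\ge100RN$, we can choose disjoint sets $T_1,T_2,T_3$ of $n$ remaining indices each. For each such index $k$ we have vectors
\[
g_k=Re_k+\delta^k\in V^\perp,\qquad\bar g_k=Re_k+\bar\delta^k\in\bar V^\perp .
\]
For $j=1,2,3$, define the candidate sets
\[
Z_j=\{z\}\cup\Big\{z+\frac hR g_k:k\in T_j\Big\},\qquad
\bar Z_j=\Big\{\bar z+\frac{\bar h}R\sum_{l\in E}\bar g_l:E\subseteq T_j\Big\}.
\]
Because $h\le R$ and $n\bar h\le R$, the new values of $u$ and $\bar u$ are convex combinations of the old ones and of the vectors in \eqref{eqCenter}. The sets $T_j$ are disjoint, so every element of $Z_i\times\bar Z_j$ with $i\ne j$ has level $t+1$. It remains to show that one of these cross pairs survives.

Suppose that none does. We have $3N\le m-3$, so Lemma~\ref{lemThree} applies, with $s=10m$ by \eqref{eqSmall}. In either orientation, it gives an index $j$ and linear maps $\Phi$ on $V^\perp$ and $\bar\Phi$ on $\bar V^\perp$ such that the numbers
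\[
\alpha:=\max_{z'\in Z_j}\|\Phi z'\|,\qquad\bar\alpha:=\max_{z'\in\bar Z_j}\|\bar\Phi z'\|
\]
satisfy $\alpha\bar\alpha\le80m$. Moreover, the $n\times n$ matrices
\[
\Gamma=\big(\ip{g_k}{\bar g_l}\big)_{k,l\in T_j},\qquad\Gamma'=\big(\ip{\Phi g_k}{\bar\Phi\bar g_l}\big)_{k,l\in T_j}
\]
differ by a matrix of rank at most two. We estimate the nuclear norm $\|\Gamma'\|_*$ in two ways.

By \eqref{eqCorrect}, every entry of $\Gamma-R^2I$ is at most $2R$ in absolute value. Hence $\|\Gamma-R^2I\|\le2Rn\le R^2/2$, and all singular values of $\Gamma$ are at least $R^2/2$. At least $n-2\ge n/2$ singular values of $\Gamma'$ obey the same bound, so
\begin{equation}\label{eqLow}
\|\Gamma'\|_*\ge nR^2/4 .
\end{equation}

On the other hand, $(h/R)g_k$ is a difference of two elements of $Z_j$, so $\|\Phi g_k\|\le2\alpha R/h$. For any signs $\epsilon_l$, the vector $(\bar h/R)\sum_{l\in T_j}\epsilon_l\bar g_l$ is a difference of two elements of $\bar Z_j$. Averaging over the signs gives
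\[
\sum_{l\in T_j}\|\bar\Phi\bar g_l\|^2=\mathbb E\Big\|\sum_{l\in T_j}\epsilon_l\bar\Phi\bar g_l\Big\|^2\le\Big(\frac{2\bar\alpha R}{\bar h}\Big)^2 .
\]
The nuclear norm of a product is at most the product of the Frobenius norms. Therefore
\begin{equation}\label{eqUp}
\|\Gamma'\|_*\le\frac{2\alpha R\sqrt n}{h}\cdot\frac{2\bar\alpha R}{\bar h}\le\frac{320\,mR^2\sqrt n}{h\bar h}.
\end{equation}
Inequalities \eqref{eqLow} and \eqref{eqUp} imply $h\bar h\sqrt n\le1280\,m$, contrary to \eqref{eqParam}.
\end{proof}

All of our lower bounds follow from the next statement.

\begin{pro}\label{proMain}
Assume \eqref{eqParam} and $4N\le d\le m/2$, and fix an orientation. For every $N$-query method there are $K\in\mathcal K_{m,d}$ and a pair $(w,y)$ of level $N$ in that orientation such that the output $\hat x$ on $K$ satisfies
\begin{equation}\label{eqMain}
w\in\range K\qquad\text{and}\qquad\ip y{K\hat x}=0 .
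\end{equation}
Moreover, the method receives the same answers on some $K'\in\mathcal K_{m,d}$ with $K'^Ty=0$.
\end{pro}

\begin{proof}
Run the method against Algorithm~\ref{algOracle}. The initial witnesses have level zero. Each query increases $\dim P$ by at most two, $\dim Q$ by at most one, and the level by at most one. Thus Lemma~\ref{lemStep} applies whenever it is needed. Since $d\ge2N+2$ and $m\ge1600N$, the new unit vectors required by both procedures exist. Both procedures preserve $P\perp Q$, $w\perp Q$ and $y\perp P$.

The answers are correct for every completion $K$ of the final state. This is clear for $Kx$. If \textsc{Project}$(M,v)$ returns $x$, then $Kx=v'$ and $K^Tv''=0$, so
\[
K^TMKx=K^TMv .
\]
For $M=I$, this says that $x=K^Tv$. For $v=M^{-1}K_0r$, the right-hand side is $K^TKr=r$, as required.

When the method returns $\hat x$, call \textsc{Extend}$(\hat x)$. Then $\ip y{K_0\hat x}=0$, $\dim P\le2N+1$ and $\dim Q\le N$. Since $2N+2\le d\le m-N-1$, there are $d$-dimensional subspaces $\mathcal L$ and $\mathcal L'$ with
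\[
P+\R w\subseteq\mathcal L\subseteq Q^\perp,\qquad P\subseteq\mathcal L'\subseteq(Q+\R y)^\perp .
\]
Extend $K_0$ to isometries $K$ and $K'$ from $\R^d$ onto $\mathcal L$ and $\mathcal L'$. Both are completions. The method is deterministic, so on both it makes the same queries and returns $\hat x$.
\end{proof}

\subsection{Lower bounds on solving UCO problems}

Given $D>0$ and $L,\lambda\ge0$, consider \eqref{eqUCO} with
\begin{equation}\label{eqHard}
G(x)=\frac L2\varphi(Kx)^2,\qquad F=\lambda\varphi,\qquad\varphi(w):=\|(\beta\one-w)_+\|,\qquad\beta:=\frac{D}{29\sqrt{mN}} .
\end{equation}
The function $\varphi$ is the distance to the shifted orthant $\{w\ge\beta\one\}$. For $K\in\mathcal K_{m,d}$, the gradient of $G$ is $L$-Lipschitz and costs two queries. The function $F$ is $\lambda$-Lipschitz, and its proximal mapping has a closed form.

\begin{thm}\label{thmRate}
Let $1\le N\le\sqrt m/10400$ and $4N\le d\le m/2$. For every $N$-query method there is $K\in\mathcal K_{m,d}$ such that the problem given by \eqref{eqUCO} and \eqref{eqHard} has a minimizer $x^*$ with $\|x^*\|=\|Kx^*\|\le D$, and
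\begin{equation}\label{eqRateLow}
f(\hat x)-f^*\ge\frac{LD^2}{2(1600N)^2}+\frac{\lambda D}{1600N}.
\end{equation}
\end{thm}

\begin{proof}
The values $n=4$, $R=104\sqrt m$ and $h=\bar h=26\sqrt m$ satisfy \eqref{eqParam}. Apply Proposition~\ref{proMain} with $(w,y)=(z,\bar z)$. By \eqref{eqLevel},
\[
\|w\|\le3\sqrt m+26\sqrt{mN}\le29\sqrt{mN},\qquad\|y\|\le3\sqrt m+52\sqrt{mN}\le55\sqrt{mN}.
\]
The point $x^*=\beta K^Tw$ satisfies $Kx^*=\beta w\ge\beta\one$ and $\|x^*\|\le D$. Hence $f^*=f(x^*)=0$. Since $y\ge\one$, relation \eqref{eqMain} gives
\[
\varphi(K\hat x)\ge\frac{\ip y{\beta\one-K\hat x}}{\|y\|}\ge\frac{\beta m}{55\sqrt{mN}}=\frac{D}{1595N},
\]
which implies \eqref{eqRateLow}.
\end{proof}

Let us compare this with \cite{OCLP}. On the ball $X$ of radius $D$ we have $D_{X,K}=\|K\|D_X=2D$ and $D_Y\le2\lambda$. Thus ALP-ADMM attains \eqref{eqRateLow} up to a constant factor using matrix-vector products alone.

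The bound also applies to the split form of the problem, with the constraint $w=Kx$. For any pair $(\hat x,\hat w)$ we have $F(K\hat x)\le F(\hat w)+\lambda\|\hat w-K\hat x\|$. So the objective residual plus $\lambda$ times the feasibility residual is at least the right-hand side of \eqref{eqRateLow}.

\subsection{Lower bounds on solving linear inequalities}

From now on, let $c:=10^{-8}$. For $\kappa\ge4$, call $K$ \emph{$\kappa$-feasible} if $\one\le Kx^*\le\kappa\one$ for some $x^*$.

\begin{thm}\label{thmLP}
Let $\kappa\ge4$, $d\le m/2$ and
\[
1\le N\le c\,\min\big\{d,\ (\kappa m)^{1/3},\ \sqrt m\big\}.
\]
For every $N$-query method there is a $\kappa$-feasible $K\in\mathcal K_{m,d}$ on which the output fails to satisfy $K\hat x>0$. The method receives the same answers on some $K'\in\mathcal K_{m,d}$ for which $K'x\ge0$ has no nonzero solution.
\end{thm}

\begin{proof}
Choose
\[
R=h=\frac m{100N},\qquad\bar h=\min\{\kappa/4,\sqrt m\}\ge1,\qquad n=\Big\lfloor\frac R{4\bar h}\Big\rfloor .
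\]
We have $R/(4\bar h)\ge1/(400c)\ge4$. Hence $n\ge4$ and $n\ge R/(8\bar h)$, and the first condition in \eqref{eqParam} holds. Moreover, $N^3\le c^3m\min\{\kappa,\sqrt m\}\le4c^3m\bar h$, so
\[
h^2\bar h^2n\ge\frac{R^3\bar h}{8}=\frac{m^3\bar h}{8\cdot10^6N^3}\ge\frac{m^2}{32\cdot10^6c^3}\ge(1300\,m)^2 .
\]
Apply Proposition~\ref{proMain} with $(w,y)=(\bar z,z)$. Then $\one\le w\le(3+\bar h)\one\le\kappa\one$, so $K$ is $\kappa$-feasible. The positive vector $y$ is orthogonal to $K\hat x$ and to the range of $K'$, which gives both conclusions.
\end{proof}

For comparison, a $\kappa$-feasible system can be solved with $\cO(\min\{d,\sqrt m\log\kappa\})$ queries. Indeed, $d$ products reveal $K$. For the other bound, consider the linear program
\[
\max\{\tau:\ \tau\one\le Kx\le\one\},
\]
whose value is at least $1/\kappa$. The point $(x,\tau)=(0,-1)$ lies on the central path of its logarithmic barrier, with duality gap $2$. Short-step path following halves the gap in $\cO(\sqrt m)$ Newton steps \cite{Ren,NN}, so it reaches $\tau>0$ in $\cO(\sqrt m\log\kappa)$ steps. Each Newton matrix is a matrix $K^TMK$, with $M$ positive and diagonal, bordered by one row and one column. A step therefore costs $\cO(1)$ queries.

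Two conclusions follow. Firstly, for $d\le m/2$ and $\sqrt m\le\kappa\le m^{\cO(1)}$, the deterministic query complexity is $\min\{d,\sqrt m\}$ up to a factor $\cO(\log m)$. Secondly, the range of $N$ in Theorem~\ref{thmRate} is sharp up to the same factor for the family \eqref{eqHard}. If $f(x^*)=0$ with $\|x^*\|\le D$ and $L+\lambda>0$, then $K$ is $29\sqrt{mN}$-feasible, and a multiple of any $x$ with $Kx>0$ is an exact minimizer.

\subsection{Lower bounds on solving $\ell_p$ regression problems}

We finally take $G=0$ and $F(w)=\|w-\one\|_p$ in \eqref{eqUCO}. Here the two witnesses are given spikes of very different heights.

\begin{thm}\label{thmLp}
Let $p\in[1,\infty]$, $d\le m/2$ and $1\le N\le c\min\{d,m^{\theta_p}\}$, with $\theta_p$ as in \eqref{eqTheta}. For every $N$-query method there is $K\in\mathcal K_{m,d}$ such that
\[
\|K\hat x-\one\|_p>\frac43\min_x\|Kx-\one\|_p .
\]
\end{thm}

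\begin{proof}
Let $p'$ be the conjugate exponent and put $r=\min\{p,p'\}\in[1,2]$. Then $\theta_p=(2-r)/(2+r)$, so $(1-\theta_p)(1/r+1/2)=1$. Choose
\[
R=\frac m{200N},\qquad n=\Big\lfloor\frac R4\Big\rfloor,\qquad\bar h=1,\qquad h=\frac1{200}\Big(\frac mN\Big)^{1/r}.
\]
We have $R\ge1/(200c)\ge16$, so $n\ge4$ and $n\ge R/8$. Also $h\le R$, and
\[
h\bar h\sqrt n\ge\frac1{8000}\Big(\frac mN\Big)^{1/r+1/2}\ge\frac m{8000c}\ge1300\,m .
\]
Thus \eqref{eqParam} holds.

A pair of level $N$ has $\|u\|^2\le m/100$, and hence $\|u\|_r\le m^{1/r}/10$. It also has $\|h\one_J\|_r\le m^{1/r}/200$. Consequently,
\begin{equation}\label{eqNorms}
\|z-2\cdot\one\|_r\le\tfrac15m^{1/r}\qquad\text{and}\qquad\one\le\bar z\le4\cdot\one .
\end{equation}
In either orientation, \eqref{eqMain} and H\"older's inequality give $f(\hat x)\ge\ip y\one/\|y\|_{p'}$.

If $p\ge2$, apply Proposition~\ref{proMain} with $(w,y)=(\bar z,z)$. Here $r=p'$, so \eqref{eqNorms} gives $\ip y\one\ge9m/5$ and $\|y\|_{p'}\le\frac{11}5m^{1/p'}$. Therefore
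\[
f^*\le\|\tfrac25w-\one\|_p\le\tfrac35m^{1/p},\qquad f(\hat x)\ge\tfrac9{11}m^{1/p}.
\]
If $p<2$, use $(w,y)=(z,\bar z)$. Here $r=p$, and \eqref{eqNorms} gives
\[
f^*\le\|\tfrac12w-\one\|_p\le\tfrac1{10}m^{1/p},\qquad f(\hat x)\ge\tfrac14m^{1/p}.
\]
In both cases $f(\hat x)>\frac43f^*$.
\end{proof}

The three theorems are compared with the known upper bounds in Table~\ref{tabSummary}.

\begin{table}[h]
\centering
\caption{Deterministic methods with the queries \eqref{eqQueries}, for $d=\lfloor m/2\rfloor$. The first row gives errors and the other rows give numbers of queries. The symbol $\tilde\cO$ hides logarithms and dependence on $p$.}\label{tabSummary}
\smallskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\hline
Problem & Lower bound & Upper bound\\\hline
UCO \eqref{eqHard}, $N\le\sqrt m/10400$ & $\Omega\big(\frac{LD^2}{N^2}+\frac{\lambda D}N\big)$ & $\cO\big(\frac{LD^2}{N^2}+\frac{\lambda D}N\big)$ \cite{OCLP}\\
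$Kx>0$, $\kappa=\sqrt m$ & $\Omega(\sqrt m)$ & $\cO(\sqrt m\log m)$ \cite{Ren}\\
$\ell_p$ regression, factor $4/3$ & $\Omega(m^{\theta_p})$ & $\tilde\cO(m^{\theta_p})$ \cite{AKPS,EV}\\\hline
\end{tabular}
\end{table}

\section{Conclusion}

For deterministic methods that access $K$ through the queries \eqref{eqQueries}, and for $d$ proportional to $m$, the worst case has two regimes. During the first constant multiple of $\sqrt m$ queries, the rate of accelerated linearized ADMM is optimal, whatever preconditioners are used. After $\cO(\sqrt m\log m)$ queries, an interior point method solves the hard instances exactly. The same resisting oracle shows that the known exponents for $\ell_p$ regression are optimal in this model.

These are bounds on queries. They do not bound the running time of algorithms that read the entries of $K$, and they do not cover randomized methods. The latter restriction matters when $d\ll m$, since the method of Lee and Sidford \cite{LS} uses random sketches and needs only about $\sqrt d$ linear systems. We leave open whether randomization helps when $d$ is proportional to $m$, and whether the term $(\kappa m)^{1/3}$ in Theorem~\ref{thmLP} is tight for $1\ll\kappa\ll\sqrt m$.

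\end{document}
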